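# The Cost of Exceeding Error Rate 1/n in Sequential Multi-party Interactive Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewko and Vitercik protect $n$-party protocols against a $\Theta(1/n)$ fraction of adversarial errors with constant overhead. They also record Hoza's observation that the route of a message can carry information that no substitution error destroys, and they leave its consequences to future work. We study how much this can improve their error rate. Our setting is a known network with one message in transit at a time, substitution errors only, and no timeouts. The noiseless protocol has a static speaking order, while its simulation may be randomized and may route adaptively.

On a complete network, overhead 3 withstands the corruption of every bit. Our main result is that on almost every $d$-regular network, for fixed $d\ge 6$, constant overhead forces error rate $O(1/n)$. With $\beta=\log(2+\rho n)$, tolerating error rate $\rho$ there with one-bit messages requires overhead $\Omega(\beta/\log(2\beta))$, and $O(\beta)$ suffices. For alphabets of size between $\beta$ and $\beta^2$, the optimal overhead is $\Theta(\beta)$. On a ring with one-bit messages it is $2+\rho n$, up to factors polynomial in $\beta$.

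## 1 Introduction

Shannon [Sha48] showed that a constant amount of redundancy protects one-way communication against a constant error rate, and Schulman [Sch92] began the corresponding theory for two-party conversations. With $n$ parties and adversarial errors, the natural target drops to $\Theta(1/n)$, because this budget suffices to corrupt everything the quietest party says.

That argument presumes that only the contents of messages carry information. Lewko and Vitercik [LV15, Section 2.2] report an observation of Hoza that escapes it. If two parties share two links, and messages can be altered but not inserted or deleted, then the choice of link transmits a bit perfectly. They exclude this possibility by assumption and leave it for future work.

Any cycle in the network can play the part of the second link. One might therefore expect every well-connected network to tolerate an error rate far above $1/n$ at constant overhead. In this work, we show that this is false for simulations that send one message at a time, and we find the tradeoff between error rate and overhead on typical networks of bounded degree.

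### 1.1 Prior Work in the Multiparty Setting

Rajagopalan and Schulman [RS94] treated stochastic errors in networks. Jain, Kalai, and Lewko [JKL15] achieved adversarial error rate $\Theta(1/n)$ with constant overhead, for protocols with a static speaking order, when some party is adjacent to all others. Lewko and Vitercik [LV15] rotate that party's duties around a complete network. This keeps the workload even for protocols whose speaking order is suitably regular.

Censor-Hillel, Cohen, Gelles, and Sela [CCGS22] settled the feasibility of computing when every message is corrupted. Given a leader, every asynchronous protocol can be simulated on a 2-edge-connected network, with polynomial overhead. Across a bridge, no deterministic protocol can compute a nonconstant function. Chalopin, Chang, Di Luna, and Zhou [CCDZ26] simulate a full parallel round of one-bit messages, after preprocessing, with $O(1)$ content-free messages on every edge. Applied to a sequential protocol one message at a time, this costs a factor proportional to the number of edges. These works allow unknown topologies and concurrent messages, which we do not.

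We know of no earlier lower bound relating overhead to error rates between $1/n$ and $1$ when routes may carry information.

### 1.2 Our Results

Let $K(G,\rho,q)$ be the optimal overhead for tolerating a $\rho$ fraction of substitution errors on a known network $G$, when each message is one symbol from an alphabet of size $q$. The overhead is taken in the worst case over long protocols with static speaking order. Simulations are sequential, use no timeouts, and succeed with probability at least $2/3$. Section 2 gives the definitions.

**Theorem 1.** *Write $R=2+\rho n$ and $\beta=\log R$.*

1. *Fix $d\ge6$, and let $G$ be a uniformly random $d$-regular graph on an even number $n$ of vertices. With probability $1-o(1)$, for all $\rho\in(0,1]$ and $q\ge2$,*
$$\Omega\!\left(\frac{\beta}{1+\log_q\beta}\right)\le K(G,\rho,q)\le O(\beta+\sqrt q).$$
*The implied constants depend only on $d$.*
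2. *If $G$ is a ring, then $\Omega(R/\log R)\le K(G,\rho,2)\le O(R\log^2R)$.*
3. *If $G$ is complete and $n\ge3$, then $K(G,1,2)\le3$, by a deterministic simulation. A party that sends or receives $L_i$ of the $L$ original messages sends or receives at most $3L_i+6\lceil L/n\rceil$ messages.*

Item 3 is a short application of Hoza's observation. It shows that, once routes may be used, the error rate of [LV15] can be raised to $1$ without losing balance.

Item 1 is our main result. A random $d$-regular network has $d$ disjoint paths between any two parties. Nevertheless, for a fixed alphabet, constant overhead is possible there if and only if $\rho=O(1/n)$. The two bounds match when $\beta\le q\le\beta^2$.

Items 1 and 2 follow from bounds for general networks, Theorems 2 and 3. For bits, item 1 leaves a factor $O(\log(2\beta))$ open. Our lower bound does not cover simulations with several messages in transit, and we claim balance only in item 3.

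*Our Techniques.* Consider a protocol that repeatedly traverses a subtree with $k\approx1/\rho$ edges. The adversary can afford to control one random edge of this tree at all times. Other routes help only if the simulation actually uses a cycle through that edge. Until it does, the adversary can splice together two independent executions, showing one to each side. We prove that the simulation completes only $O(1)$ traversals per splice, on average.

In a random regular network, putting most of $k$ leaves on cycles takes $\Omega(k\log(n/k))$ edges. This is the source of the factor $\beta$. For the upper bound, the parties simulate about $k$ messages over the noisy links and then verify them together, sharing the cost of the cycles.

### 1.3 Additional Related Work

Hoza and Schulman [HS16] and Gelles, Kalai, and Ramnarayan [GKR19] study adversarial errors in general synchronous networks. Censor-Hillel, Gelles, and Haeupler [CGH19] reach error rate $\Theta(1/n)$ in unknown asynchronous networks with overhead $O(n\log^2n)$. For content-free messages, lower bounds are known for particular tasks, including counting [CCDZ26] and leader election [FGGN26].

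Several of our ingredients come from earlier work.

- Tracking the information revealed about the unexplored part of a pointer-jumping tree follows the lower bounds for stochastic errors in [BEGH16, GK17].
- The splice is related to the impossibility proof for bridges in [CCGS22].
- Sending unary data along a strong orientation, with a delimiter in the opposite direction, is due to [CCGS22]. Our Lemma 2 is a sequential version of the exchange and OR procedures of [CCDZ26].
- Simulating, hashing, and repeating on failure goes back to [Sch92, BK12].

## 2 Preliminaries

We first describe the model and then collect the tools we need. We write $\log$ for the logarithm to base 2.

### 2.1 The Noiseless Protocol

The parties $P_1,\dots,P_n$ are the vertices of a connected simple graph $G$, known to all, with $m$ edges and maximum degree $\Delta$. A party's *view* is the sequence of symbols it has sent and received, together with the links used.

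In a *sequential protocol*, one party holds a token at any time, starting with a designated party. Using its input and view, the holder either halts the execution or sends one symbol to one neighbor, who becomes the holder. Outputs are computed from inputs and final views.

The noiseless protocol $\pi$ is deterministic and sequential. Its speaking order is *static*: the token follows a fixed walk of length $L=CC(\pi)$.

### 2.2 More Details of the Model

A simulation is any sequential protocol with private randomness. Its route may depend on inputs, coins, and errors. We assume that each move and each output uses fresh coins. This loses no generality, since a party can resample its old coins conditioned on its input and view.

The adversary is computationally unbounded, knows the inputs, and sees each message as it is sent. It may replace the symbol in a message, which counts as one error. It cannot insert, delete, or redirect messages.

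Unlike [LV15], we give the parties no timeouts. Against this adversary, silence would be a noiseless channel on any single link, and the problem would be trivial (see [GKR19]).

We call $\tilde\pi$ an *$(N,\rho)$-simulation* of $\pi$ if the following holds for every input and every adversary that makes at most $\rho N$ errors. With probability at least $2/3$, the execution halts after at most $N$ messages and every party outputs its view in $\pi$. Let $N(\pi,\rho)$ be the least positive integer $N$ for which such a simulation exists, or $\infty$ if there is none. Define
$$K(G,\rho,q)=\limsup_{L\to\infty}\ \sup_{CC(\pi)=L}\frac{N(\pi,\rho)}{L}.$$

### 2.3 Entropy

For a random variable $Z$ with values in a finite set $\mathcal Z$, let $\operatorname{def}(Z)=\log|\mathcal Z|-H(Z)\ge0$. We write $\operatorname{def}(Z\mid Y)$ for the deficiency of the conditional distribution, which is a function of $Y$.

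If the likeliest value of $Z$ has probability $p$, then
$$p\le \frac1{|\mathcal Z|}+\sqrt{\operatorname{def}(Z)},\qquad \operatorname{def}(Z)\ge p\log\frac{p|\mathcal Z|}{3}.\tag{1}$$
The first inequality follows from Pinsker's. For the second, apply data processing to the indicator of the likeliest value, and use $(1-p)\log(1-p)\ge-p\log3$.

If $X=(Y,(X_b)_b)$ ranges over a product set, the chain rule and subadditivity give
$$\sum_b\mathbb E\operatorname{def}(X_b\mid Y)\le\operatorname{def}(X)-\operatorname{def}(Y).\tag{2}$$

### 2.4 Graphs

By Robbins' theorem [Rob39], every 2-edge-connected graph has a strongly connected orientation. We also use the following known result.

**Fact 1.** *For fixed $d\ge6$ there is $\eta>0$ such that, for even $n$, a random $d$-regular graph has the following property with probability $1-o(1)$. It contains two edge-disjoint spanning subgraphs, in each of which every set $U$ of at most $n/2$ vertices has at least $\eta|U|$ neighbors outside $U$.*

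Indeed, a random $d$-regular graph is contiguous to the union of independent random regular graphs of degrees $3$ and $d-3$, conditioned on being edge-disjoint [Wor99, Section 4]. The conditioning event has probability bounded away from zero. Each of the two graphs expands with probability $1-o(1)$ [Bol88].

### 2.5 Hash Functions

To hash a string of $\ell$ symbols, fix a prime $p$ between $8\max\{\ell,q\}$ and $16\max\{\ell,q\}$. Regard the string as a polynomial of degree less than $\ell$ over $\mathbb F_p$. Its *fingerprint* is a random point together with the value at that point.

A fingerprint can be written as four nonnegative integers of magnitude $O(\sqrt\ell+\sqrt q)$. A different string of the same length matches it with probability at most $1/8$, and never if $\ell=1$.

## 3 Our Adversary

### 3.1 Overview

Let $S$ be a subtree of $G$ with $k$ edges. We call $S$ *$W$-fragile* if, for every set $F$ of at most $2W$ edges of $G$, at least $k/2$ edges of $S$ are bridges of $S\cup F$.

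**Theorem 2.** *Suppose $G$ has a $W$-fragile subtree with $k$ edges, for an integer $W\ge k$. Put*
$$D=\max\Big\{8,\ \frac Wk\log(q\Delta+1)\Big\},\qquad w=\lceil2\log_qD\rceil .$$
*If $\rho\ge13000/k$, then $K(G,\rho,q)=\Omega\big(W/(kw)\big)$, with an absolute implied constant.*

**The hard protocol.** Let $Q=q^w\ge D^2$, and let $h$ be large. Each of the $k+1$ parties $P_i$ in $S$ holds a table $x_i$, which assigns an element of $\mathbb Z_Q$ to every string over $\mathbb Z_Q$ of length less than $h$. The other parties have no input. The protocol $\pi_h$ computes
$$z_s=\sum_{i\in S}x_i(z_1,\dots,z_{s-1})\pmod Q,\qquad s=1,\dots,h.$$
For each $s$, one depth-first tour of $S$ accumulates the sum and a second announces it. Passing an element of $\mathbb Z_Q$ over an edge takes $2w-1$ messages, with the recipient sending dummy replies. Thus $CC(\pi_h)<8kwh$, and the view of each party in $S$ determines every $z_s$.

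Fix an $(N,\rho)$-simulation $\tilde\pi$ of $\pi_h$, and choose the tables independently and uniformly. We regard a halted execution as continuing with idle steps, during which the token stays put.

**The record.** The adversary works in at most $h$ iterations and keeps a *record*, initially empty. It maintains the following invariant.

> The record determines the real execution so far. Conditioned on the record, the real tables are independent.

At the start of iteration $s$, the record also determines $\zeta=(z_1,\dots,z_{s-1})$. Let $Y_i=x_i(\zeta)$, and let $X_i$ be the restriction of $x_i$ to strings that begin with $\zeta$. Then $X_i=(Y_i,(X_{i,b})_{b\in\mathbb Z_Q})$, where $X_{i,b}$ is the restriction to strings that begin with $(\zeta,b)$.

With all distributions conditioned on the record, define
$$\Phi=\frac1k\sum_{i\in S}\operatorname{def}(X_i),\qquad p_i=\max_y\Pr[Y_i=y].$$
The quantity $\Phi$ measures how much has been revealed about the entries that may still matter. Initially it is zero.

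### 3.2 The $s$th Iteration

If $\Phi>D^{-4}$, the iteration is a *skip*, and the real execution does not advance. Otherwise it is an *attack*, which proceeds as follows.

1. **The adversary chooses a cut.** It picks a uniform edge $e$ of $S$. It names the vertex sets of the two components of $S-e$ as $V_1$ and $V_2$, in uniformly random order.

2. **The adversary copies the inputs.** It draws an independent copy of each table from its distribution given the record. For $c\in\{1,2\}$, the input $x^c$ gives $P_i$ its real table if $i\in V_c$, and the copy otherwise.

3. **The adversary splices two runs.** *Run $c$* is a noiseless continuation of $\tilde\pi$ for $W$ steps on input $x^c$, from the present views and token position. Let $T_c$ be its transcript. Cutting a run after each message across $e$ divides it into *legs*, the last possibly empty. Put $c(\ell)=1$ for odd $\ell$ and $c(\ell)=2$ for even $\ell$.

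   For $\ell=1,2,\dots$, the adversary lets the real parties perform leg $\ell$ of run $c(\ell)$. It then simulates leg $\ell$ of the other run itself. If both legs end by crossing $e$, it replaces the symbol in the real crossing with the simulated one.

4. **The splice ends.** Give color $c$ to the parties in $V_c$. As the legs are generated, give color $c(\ell)$ to each party that holds the token in leg $\ell$ of either run. The recipient of a crossing counts toward the next leg.

   Step 3 stops as soon as some party has both colors, or some leg ends without crossing $e$. Any real message then in transit is delivered unaltered. Before the real parties move again, the adversary completes both runs by simulation and records $(e,V_1,T_1,T_2)$.

Every iteration, whether a skip or an attack, ends with the adversary recording all the real entries $Y_i$. These determine $z_s$.

**Lemma 1.** *Condition on the record at the start of an attack and on the cut. Then $(x^1,T_1)$ and $(x^2,T_2)$ are independent, and each is distributed as the real input together with $W$ undisturbed steps. In particular, their distribution does not depend on the cut. Every iteration preserves the invariant.*

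*Proof.* By the invariant, $x^1$ and $x^2$ are independent samples of the input given the record.

Consider a real party about to move in leg $\ell$. Its only color is $c=c(\ell)$, so its input is the one it has in $x^c$. It has held the token only in legs of the same parity as $\ell$, and in run $c$ those legs were performed by the real parties. Any symbol it received across $e$ was replaced with the one from run $c$. The real and simulated crossings had the same direction, since both were sent by the endpoint of $e$ with the color of that leg. Hence the party's real view equals its view in run $c$.

Every step of run $c$, whether real or simulated, is therefore drawn with fresh coins from the correct distribution given $x^c$ and the earlier steps of that run. The order in which steps are generated depends only on the cut and on previous steps. So the probability of $(T_1,T_2)$ given the inputs is the product of the two noiseless probabilities.

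Each of these probabilities is itself a product with one factor per party, depending only on that party's table. Conditioning on the transcripts thus keeps all tables and copies independent, and so does conditioning on the $Y_i$. Finally, the cut and the transcripts determine the real steps taken. ∎

## 4 Measuring Progress

We show that attacks are cheap for the adversary and expensive for the parties, and that skips are not much more frequent than attacks. In the claims below, we condition on the record at the start of the iteration. Call an attack *long* if the real execution advances by at least $W/2$ steps.

**Claim 1.** *An attack makes at most $W/k$ errors in expectation, and it is long with probability at least $1/8$.*

*Proof.* The number of errors is at most the number of times $T_1$ crosses $e$. Since $e$ is uniform and independent of $T_1$, the first statement follows.

Let $F$ be the set of edges used in $T_1$ or $T_2$, and let $v$ hold the token when the attack begins. Call the outcome *clean* if $e$ is a bridge of $S\cup F$ and $v$ is outside the component of $(S\cup F)-e$ that contains $V_2$. At least half the edges of $S$ are bridges, and for each bridge at least one order of the two sides is clean. The outcome is therefore clean with probability at least $1/4$.

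In a clean outcome, all even legs lie in the component of $V_2$, and all odd legs lie outside it. No party gets both colors. Let $j$ be the smaller of the two runs' numbers of legs. The real execution performs leg $\ell$ of run $c(\ell)$ for every $\ell\le j$. Denote the total length of these legs by $\lambda(T_1,T_2)$.

The sum $\lambda(T_1,T_2)+\lambda(T_2,T_1)$ counts the first $j$ legs of both runs, so it is at least $W$. Swapping the transcripts preserves both their distribution and cleanness. Hence a clean outcome is long with probability at least $1/2$. ∎

Let $\Phi'$ be the value of $\Phi$ after the iteration. Our potential function is
$$g(\Phi)=D\Phi+\log_D(1+D^5\Phi).$$
It is concave and increasing, with $g(0)=0$.

**Claim 2.** *In a skip, $\mathbb E\,g(\Phi')\le g(\Phi)-1/2$.*

*Proof.* By independence, the new deficiency of $P_i$ is $\operatorname{def}(X_{i,b}\mid Y_i)$ evaluated at $b=z_s$. For every $j\ne i$ and every $b$, we have $\Pr[z_s=b\mid Y_i]\le p_j$. By (2),
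$$\mathbb E\,\Phi'\le\frac1k\sum_{i\in S}\Big(\min_{j\ne i}p_j\Big)\big(\operatorname{def}(X_i)-\operatorname{def}(Y_i)\big).$$

Suppose that two parties have $p_j\le1/D$. Then $\mathbb E\,\Phi'\le\Phi/D$. Since $D^4\Phi>1$,
$$g(\Phi)-g(\Phi/D)\ge\log_D\frac{1+D^5\Phi}{1+D^4\Phi}\ge\log_D\frac D2\ge\frac12 .$$

Otherwise at least $k$ parties have $p_j>1/D$. For each of them $p_jQ\ge8$, so (1) gives $\operatorname{def}(Y_j)\ge1/D$. Then $\mathbb E\,\Phi'\le\Phi-1/D$, and $g(\Phi-1/D)\le g(\Phi)-1$.

Jensen's inequality completes both cases. ∎

**Claim 3.** *If $\Phi\le D^{-4}$, then $\min_j p_j\le2/D^2$, and an attack gives $\mathbb E\,g(\Phi')\le14$.*

*Proof.* Root $S$ at a party that minimizes $p_j$. By (1), (2), and the concavity of the square root, the average of $p_j$ over the other $k$ parties is at most $1/Q+\sqrt\Phi\le2/D^2$. This proves the first statement.

Write $p(V_c)=\min_{j\in V_c}p_j$. One side of the cut contains the root. The other contains the lower endpoint of $e$, which is a uniform non-root party. Therefore
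$$\mathbb E\,[p(V_1)+p(V_2)]\le4/D^2.\tag{3}$$

Fix the cut, and use superscripts to denote parts of $x^1$ and $x^2$. For $i\in V_1$, the product structure in Lemma 1 shows that the new deficiency of $P_i$ is $\operatorname{def}(X^1_{i,b}\mid T_1,Y^1_i)$, evaluated at
$$b=z_s=\sum_{j\in V_1}Y^1_j+\sum_{j\in V_2}Y^2_j .$$
The terms of the second sum are independent of one another and of $(x^1,T_1)$. Thus $\Pr[z_s=b\mid x^1,T_1]\le p(V_2)$ for every $b$. By (2), the expected new deficiency of $P_i$ is at most
$$p(V_2)\cdot\mathbb E\operatorname{def}(X^1_i\mid T_1).$$

Each step has at most $q\Delta+1$ outcomes, so $H(T_1)\le Dk$. The $X^1_i$ are independent before the run, which gives $\sum_iH(X^1_i\mid T_1)\ge\sum_iH(X^1_i)-Dk$. Equivalently,
$$\sum_{i\in S}\mathbb E\operatorname{def}(X^1_i\mid T_1)\le k(\Phi+D)\le2Dk.$$
So the parties in $V_1$ contribute at most $2D\,p(V_2)$ to $\mathbb E\,\Phi'$. Symmetrically, those in $V_2$ contribute at most $2D\,p(V_1)$.

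Averaging over the cut with (3) gives $\mathbb E\,\Phi'\le8/D$. By Jensen's inequality,
$$\mathbb E\,g(\Phi')\le8+\log_D(1+8D^4)\le14.\qquad∎$$

We can now prove the lower bound.

*Proof of Theorem 2.* If $W>N$, run the attacks with $N$ in place of $W$. The tree is still fragile, and the bound $H(T_c)\le Dk$ still holds with the original $D$. So let $W'=\min\{W,N\}$, and put
$$a=\lceil600N/W'\rceil\le601N/W'.$$
We show that $h<600a$. Suppose otherwise.

The adversary *retires*, and makes no further errors, when it has completed $a$ attacks and an iteration begins with $\Phi\le D^{-4}$. Each of the following three events has probability less than $1/20$.

- **It finishes all $h$ iterations without retiring.** This requires at least $599a$ skips. By Claims 2 and 3,
$$g(\Phi)+\tfrac12(\text{number of skips})-14(\text{number of attacks})$$
is a supermartingale starting at zero. The expected number of skips is therefore at most $28a$, and Markov's inequality applies.
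- **It completes $a$ attacks, of which fewer than $a/16$ are long.** By Claim 1, this has probability at most $\Pr[\mathrm{Bin}(a,1/8)<a/16]$. Chebyshev's inequality bounds that by $28/a$.
- **It makes more than $\rho N$ errors.** The expected number of errors is at most $aW'/k\le601N/k$, whereas $\rho N\ge13000N/k$.

Outside the first two events, the adversary retires at some iteration $s\le h$, after at least $aW'/32>N$ real steps. If the execution has not halted by then, it has failed.

If it has halted, the views are final. Condition on the record at retirement. By Claim 3, some party $P_j$ has $p_j\le1/32$. The entry $Y_j$ is independent of the other parties' inputs and outputs. Hence any fixed other party in $S$ reports $z_s$ correctly with probability at most $1/32$.

Now make the adversary stop before it exceeds its budget. This changes the execution only in the third event. Against the resulting legal adversary, the average success probability over inputs is at most $3/20+1/32<2/3$, a contradiction.

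Thus $h<360600\max\{1,N/W\}$. For large $h$ this gives $N=\Omega(hW)$, while $CC(\pi_h)<8kwh$. ∎

## 5 Our Compiler

### 5.1 Complete Networks

We begin with the case in which every edge lies in a triangle.

**Proposition 1.** *Item 3 of Theorem 1 holds.*

*Proof.* Suppose the $t$th bit of $\pi$ goes from $P_i$ to $P_j$. Let the relay $P_r$ be the first of $P_t,P_{t+1},P_{t+2}$, with indices modulo $n$, that differs from both. Encode $0$ by the route $i\to r\to j$, and encode $1$ by the route $i\to j\to r\to j$.

The relay forwards the one message it receives to $P_j$. The recipient reads the bit from the link on which it first hears, and so knows whether to send to the relay. Every participant knows when its part is over, and the static order tells it its next role. No party reads the contents of a message.

For each bit, the sender handles one message, the recipient at most three, and the relay two. No party is the relay more than $3\lceil L/n\rceil$ times. ∎

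### 5.2 Signaling on General Networks

Let $G$ be 2-edge-connected. A *completion bound* for $G$ is a concave nondecreasing function $f:[0,\infty)\to[0,\infty)$ such that any $s\ge1$ edges lie in a 2-edge-connected subgraph with at most $f(s)$ edges.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $f$ be a completion bound for $G$, let $k$ be an integer with $1\le k\le m$, and put $r=\lceil\log(2m/k)\rceil$. For $\rho\le c_0/k$,*
$$K(G,\rho,q)=O\!\left(\frac{r^2}{k}\,f\!\Big(\frac{k}{r^2}\Big)+\sqrt q\right).$$
*For every $\rho\le1$, we have $K(G,\rho,q)=O(f(1)+\sqrt q)$.*

We need two procedures that ignore the contents of messages and are therefore immune to errors.

**Lemma 2.** *Let $F$ be a subgraph with a strongly connected orientation, and let its root hold the token. The following tasks have sequential procedures that ignore contents and end at the root. In both, every participant knows when its part is over.*

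1. *Exchange: the tail of each arc $e$ holds an integer $t_e\ge0$, and the head learns it. The cost is $O(|F|+\sum_et_e)$ messages.*
2. *OR: each vertex holds a flag, and all vertices learn whether any flag is raised. The cost is $O(|F|)$ messages.*

*Proof.* Each procedure has a forward phase and a closing phase. In the forward phase, a message along an arc is a *call*. The head performs any work that the call triggers and then *returns* it over the same edge. Calls nest as in a recursive program. A vertex with calls outstanding therefore reads a message arriving against an arc as the return of its latest call.

The root wakes at the start, and every other vertex wakes when first called. In Exchange, a vertex that wakes makes $1+t_e$ successive calls on each outgoing arc $e$. Later calls to it trigger no work. When the root finishes, no call is outstanding, and strong connectivity implies that every vertex has woken.

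In the closing phase, the root starts a depth-first tour of a fixed spanning tree of $F$ whose arcs point toward the root. Every other vertex is first reached against one of its outgoing arcs while it has no call outstanding. This cannot happen in the forward phase. The vertex thus knows that its counts are final, and it plays its part in the tour.

In OR, a vertex makes one call on each outgoing arc when it wakes, and one more when it first becomes *alarmed*. It becomes alarmed if it wakes with its flag raised, or if it receives a second call on some incoming arc. If no flag is raised, no vertex is alarmed. Otherwise the alarm passes along every arc that leaves an alarmed vertex, and so reaches everyone. The closing phase is the same. ∎

Suppose that some edges of $F$ each have two strings of equal length $\ell_e$, one at each endpoint. In a *test*, each tail sends a fresh fingerprint of its string using four Exchanges, and each head raises its flag on a mismatch. A test costs
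$$O\Big(|F|+\sum_{e\text{ tested}}(\sqrt{\ell_e}+\sqrt q)\Big)\tag{4}$$
messages.

### 5.3 Chunk Simulations and Consistency Checks

Put $B=\lceil r^2f(k/r^2)/k+\sqrt q\rceil$. Let $k_0=k$, let $k_1$ be the least multiple of $k$ that is at least $m$, and let $k_i=4^{i-1}k_1$ for $i\ge1$. Note that $k_1\le2m$.

A *block of level $i$* consists of $k_i$ consecutive messages of $\pi$. For $i\ge1$, it is divided into blocks of level $i-1$. Blocks of level 0 are called *chunks*. For large $L$, we pad $\pi$ with dummy messages to make it a single block of some level $I\ge1$, with $k_I\le4L$.

Each party logs the symbols of $\pi$ that it has sent or decoded, and computes its next symbol from its input and log. To simulate a block, the parties make *attempts* until one is accepted. An attempt has three steps.

1. **The parties simulate the block.** In a chunk, each symbol is sent $B$ times, with dummy replies in between, and is decoded by plurality. In a higher block, the sub-blocks are simulated recursively, in order.

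2. **The parties compare their logs.** If the block uses an edge $e$ exactly $\ell_e\ge1$ times, each endpoint has logged a string of length $\ell_e$ for it. The block's last party serves as the root.

   At level $i\ge1$, there is one test on all of $G$, which compares the whole strings.

   In a chunk there are up to $r^2$ tests. An edge with $\ell_e\le r^2$ compares its $t$th symbol in test $t$, for each $t\le\ell_e$. An edge with $\ell_e>r^2$ compares its whole string in each of the first $r$ tests. Empty tests are omitted. Test $t$ runs on a fixed smallest 2-edge-connected subgraph $F_t$ that contains the tested edges and the chunk's last edge.

3. **The parties accept or repeat.** They run OR on $G$ at levels $i\ge1$, and on $\bigcup_tF_t$ in a chunk. This union is 2-edge-connected because all the $F_t$ contain the root. If no flag was raised in this attempt's tests, the attempt is accepted. Otherwise the parties erase the block from their logs, and the token returns to the block's first party along a fixed simple path of the block's edges.

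All the subgraphs depend only on the speaking order. Every party involved in an attempt learns whether it was accepted, and the other parties need not know. Hence, whatever errors occur, each party knows which procedure will involve it next.

*Proof of Theorem 3.* We first bound the cost of one attempt.

Suppose test $t$ of a chunk involves $n_t$ edges. Then $\sum_tn_t\le k$, and each nonempty test has $|F_t|\le f(n_t+1)\le2f(n_t)$. By concavity,
$$\sum_t|F_t|\le2r^2f(k/r^2).$$
An edge with $\ell_e>r^2$ satisfies $r\sqrt{\ell_e}\le\ell_e$, so the remaining terms of (4) total $O(k\sqrt q)$. An attempt at a chunk therefore costs $O(Bk)$.

At level $i\ge1$, the Cauchy–Schwarz inequality bounds the cost of steps 2 and 3 by
$$O(m\sqrt q+\sqrt{mk_i})=O(2^{-i}Bk_i).$$

Define the *net cost* of an attempt to be its cost excluding all rejected attempts nested within it. Summing over levels shows that the net cost at level $i$ is at most $CBk_i$, for an absolute integer constant $C$. Set $N=2CBk_I=O(BL)$.

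Call an attempt *inconsistent* if, after step 1, the two strings on some edge differ. Let $U_i$ count the inconsistent attempts at level $i$. Only these attempts can be rejected. Decoding a symbol incorrectly takes at least $B/2$ errors, so $U_0\le2\rho N/B$.

Every inconsistent attempt at level $i+1$ contains an accepted inconsistent attempt at level $i$. In particular, all the $U_i$ are finite and the simulation ends. Fingerprints are drawn after the strings are fixed, and they arrive intact. Hence
$$\mathbb E U_1\le8^{-r}\,\mathbb E U_0\le\frac k{k_1}\mathbb E U_0,\qquad \mathbb E U_{i+1}\le\frac18\mathbb E U_i\quad(i\ge1).$$
It follows that
$$\sum_{i\ge0}k_i\,\mathbb E U_i\le3k\,\mathbb E U_0\le\frac{6k\rho N}{B}\le12Cc_0k_I .$$

Take $c_0=1/(36C)$. By Markov's inequality, with probability at least $2/3$ we have $\sum_ik_iU_i<k_I$. In that case the total communication is at most
$$CB\Big(k_I+\sum_ik_iU_i\Big)\le N.$$
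Moreover $U_I=0$, so the final logs agree on every edge. Each symbol sent in these logs was computed from the preceding part of its sender's log. By induction along the speaking order, the logs are the views in $\pi$.

For the last statement of the theorem, simulate each message separately. Take a 2-edge-connected subgraph with at most $f(1)$ edges that contains the message's link, oriented so that this link leaves the sender. Two Exchanges transmit the symbol in base $\lceil\sqrt q\rceil$. A dummy message then passes the token. ∎

## 6 Random Regular Networks and Rings

It remains to find fragile trees and completion bounds. Throughout this section $d\ge6$ is fixed, and constants may depend on it.

**Lemma 3.** *With probability $1-o(1)$, a random $d$-regular graph has the following property. For every integer $u\ge4$ such that $n/u$ exceeds a sufficiently large constant, it contains a $W$-fragile tree with $4u-1$ edges, where $W\ge4u$ and $W=\Theta(u\log(n/u))$.*

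*Proof.* Put $\alpha=2\ln(3\cdot2^{d+2})$. We first show that, with probability $1-o(1)$,
$$\text{every set of }v\le n/4\text{ vertices spans at most }v+\frac{\alpha v}{\ln(n/(2v))}\text{ edges.}\tag{5}$$
It suffices to prove this in the configuration model, which produces a simple graph with probability bounded away from zero [Wor99].

Let $x=\lceil\alpha v/\ln(n/(2v))\rceil$. If a set of $v$ vertices spans at least $v+x$ edges, choose one half-edge from each of $v+x$ of them. There are at most $2^{dv}$ choices. Expose their partners in turn. Each lies in the set with probability at most $dv/(dn-dv)\le2v/n$. The probability that such a set exists is therefore at most
$$\Big(\frac{3n}v\Big)^v2^{dv}\Big(\frac{2v}n\Big)^{v+x}=(3\cdot2^{d+1})^v\Big(\frac{2v}n\Big)^x\le2^{-v}\sqrt{\frac{2v}n}.$$
The sum over $v$ is $O(n^{-1/2})$, which proves (5).

Now assume (5), and let $\Lambda=\ln(n/u)$ be large. Every set of $v\le(d+1)u$ vertices then spans at most $1.1v$ edges. Take a connected set $U$ of $u$ vertices. At least $du-1.1u\ge4.9u$ edges meet $U$. So $U$ and its neighbors comprise at least $4.9u/1.1>4u$ vertices. Let $S$ consist of a spanning tree of $U$ and $3u$ pendant edges leading to distinct outside neighbors.

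Put $W=\lfloor u\Lambda/(24\alpha)\rfloor$, which is at least $4u$ for large $\Lambda$. Given a set $F$ of at most $2W$ edges, let $J$ be the component of $S\cup F$ that contains $S$. It has $v\le4u+2W\le u\Lambda/(8\alpha)$ vertices, so $\ln(n/(2v))\ge\Lambda/2$. By (5), its cycle rank satisfies
$$|E(J)|-v+1\le u/4+1\le u/2.$$

Contract the spanning tree of $U$ to a vertex $o$, keeping loops and parallel edges. This preserves the cycle rank. Consider the components that remain when $o$ is deleted. If a component is joined to $o$ by one edge, that edge is a bridge of $J$. If it is joined by $j\ge2$ edges, it contributes at least $j-1\ge j/2$ to the cycle rank.

Hence at most $u$ of the pendant edges fail to be bridges. At least $2u$ of the $4u-1$ edges of $S$ are bridges. ∎

**Lemma 4.** *A $d$-regular graph with the property in Fact 1 has a completion bound with $f(s)=C's\ln(3m/s)$ for $0<s\le m$, where $C'$ is a constant.*

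*Proof.* In either expanding subgraph, a ball grows by a factor of at least $1+\eta$ with each increase in radius, until it has more than $n/2$ vertices. For $2\le j\le n$, balls of some radius $O(\log(2n/j))$ therefore have more than $n/j$ vertices. So among any $j$ vertices, two are at distance $O(\log(2n/j))$.

Given $s$ edges, call their $t\le\min\{2s,n\}$ endpoints *terminals*. In each expanding subgraph, repeatedly join the two closest remaining terminals by a shortest path and set one of them aside. This connects the terminals using
$$O\Big(\sum_{j=2}^t\log\frac{2n}j\Big)=O\Big(s\ln\frac{3m}s\Big)$$
edges. Prune the two results to minimal trees containing the terminals. These trees are edge-disjoint.

The union of the two trees and the $s$ given edges is connected and has no bridge. Indeed, each tree edge separates two terminals that the other tree connects. Each given edge is absent from at least one tree, and that tree connects its endpoints.

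Setting $f(0)=0$ and $f(s)=f(m)$ for $s>m$ makes $f$ concave and nondecreasing. ∎

We now assemble the main theorem.

*Proof of Theorem 1.* Item 3 is Proposition 1.

For the upper bounds in items 1 and 2, first suppose $\rho\le c_0$. Apply Theorem 3 with $k=\min\{m,\lfloor c_0/\rho\rfloor\}$, so that $m/k=O(R)$ and $r=O(\beta)$. On a random regular graph, Fact 1 and Lemma 4 give overhead
$$O\big(\ln(3mr^2/k)+\sqrt q\big)=O(\beta+\sqrt q).$$
On a ring, the constant function $f=n$ gives overhead $O(R\log^2R)$. If $\rho>c_0$, the last statement of Theorem 3 gives $O(\log n+\sqrt q)$ and $O(n)$ respectively, which suffice.

For the lower bounds, first suppose that $\rho n$ exceeds a sufficiently large constant. On a random regular graph, apply Lemma 3 with $u=\lceil13000/\rho\rceil$. In Theorem 2 we then have $W/k=\Theta(\beta)$ and $w=O(1+\log_q\beta)$, which proves item 1.

On a ring, take a path with $k=\lceil13000/\rho\rceil$ edges, and let $W=\lfloor n/5\rfloor\ge k$. Since $k+2W<n$, the path is $W$-fragile. Here $W/k=\Theta(R)$ and $w=O(\log R)$, which proves item 2.

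Finally, if $\rho n$ is bounded, both lower bounds assert only that the overhead is $\Omega(1)$. Let one party send $\lceil L/2\rceil$ uniformly random symbols to a neighbor. After at most $N$ messages, the neighbor has at most $(2q\Delta+1)^N$ possible views. Since $\Delta$ is bounded, success with probability $2/3$ requires $N=\Omega(L)$. ∎
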